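\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\rd}{{\rm d}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill\rule{1ex}{1ex}\medskip}

\begin{document}
\title{The unavoidable cost of a single split}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A statistician holds $n$ independent $\mathcal{N}(\theta,I_d)$ vectors and tests
\begin{equation*}
H:\theta=0\ \ \text{vs.}\ \ K:\theta\neq0
\end{equation*}
at level $\alpha\leq1/2$. Following Moran (1973), she learns a direction from a fixed fraction of the sample and applies a one-sided Z-test in that direction to the rest. This work determines the order of the amount of data which such a procedure must waste. Whatever the learning rule and the dimension are, some level-$\alpha$ test discards a fixed fraction of the observations and is still more powerful at every alternative. As $\alpha\to0$, the largest fraction for which this is true has the exact order
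\begin{equation*}
\frac{\log\log(1/\alpha)}{\log(1/\alpha)}\,.
\end{equation*}
This order is attained by the rule of Cox (1975), which selects the largest coordinate. Thus, at a fixed level the efficiency of single-split Z-tests is bounded away from one, uniformly over all learning rules and dimensions, although it can approach one as the level tends to zero.
\end{abstract}

\section{Introduction}
Consider a statistician who holds independent vectors $X_1,\ldots,X_n\sim\mathcal{N}(\theta,I_d)$ and has to test
\begin{equation}
H:\theta=0\ \ \text{vs.}\ \ K:\theta\in\mathbb{R}^d\setminus\{0\}
\end{equation}
at level $\alpha\in(0,1/2]$. Following Moran \cite{Moran}, she uses the first $m$ observations, $1\leq m<n$, in order to choose a unit vector $u=u(X_1,\ldots,X_m)$. The other $k=n-m$ observations are spent on the most powerful test in this direction,
\begin{equation}\label{eq:split}
\psi_u\equiv\one\Big\{\frac{1}{\sqrt k}\sum_{i=m+1}^n u\cdot X_i>z\Big\}\,,
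\end{equation}
where $z$ is the upper $\alpha$-quantile of $\mathcal{N}(0,1)$. Any measurable, possibly randomized, rule for choosing $u$ will be called a \textit{learner}. Moran's learner normalizes the mean of the first sub-sample. Cox's learner \cite{Cox} picks the coordinate in which this mean is largest. Other learners may exploit sparsity or any prior knowledge about $\theta$.

Jacobovic \cite{Jacobovic} proved that \eqref{eq:split} is inadmissible when Moran's learner is used. He also pointed out that the test might nevertheless perform so well in some setups that there would be little reason to replace it. Indeed, inadmissibility allows the improvement to be arbitrarily small. This leads to the question of the present work: \textit{How much data does a single split waste when the learner and the dimension are as favourable as possible?}

Let $r(\psi_u)$ be the largest number of observations which a level-$\alpha$ test can discard while being at least as powerful as $\psi_u$ at every alternative. In addition, put
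\begin{equation}
\rho(\alpha)\equiv\frac{\log\left(2+\log(1/\alpha)\right)}{2+\log(1/\alpha)}\,.
\end{equation}
The answer, which is given in Theorems \ref{thm:main} and \ref{thm:cox}, is that for every integer $N\geq\max\{3,k/m\}$,
\begin{equation}\label{eq:answer}
\big\lfloor c_N\,\rho(\alpha)\,k\big\rfloor\ \leq\ \min_{d,\,u}\,r(\psi_u)\ \leq\ C\rho(\alpha)\,n\,.
\end{equation}
Here $c_N>0$ depends only on $N$ and $C$ is an absolute constant. In particular, for a fixed splitting ratio and a fixed level, a constant fraction of the sample is always wasted. The comparison behind \eqref{eq:answer} is exact: one test, of size at most $\alpha$, has to do at least as well at all $\theta$ simultaneously.

The lower bound in \eqref{eq:answer} is the main difficulty. No fixed competitor, such as the chi-square test, can work for all learners, because a constant learner is very powerful in its own direction. It is also not enough to observe that the first sub-sample is absent from the second stage. If the second stage may be an arbitrary test of conditional level $\alpha$, then it can happen that not even one observation is wasted (Remark \ref{rem:nonlinear}). Finally, $u$ may be discontinuous and $d$ is unrestricted, so there is no evident compactness over learners.

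The proof compares Bayes risks. Shortening the second sub-sample increases the Bayes risk of $\psi_u$. On the other hand, the decision of a split test depends on how the data were split, and this randomness keeps its Bayes risk above the optimum. It is shown that the second effect exceeds the first for every prior.

Section \ref{sec:prelim} sets up a normalized model, and Section \ref{sec:bayes} reduces the problem to Bayes risks. Section \ref{sec:random} quantifies the randomness of a split. Section \ref{sec:aligned} deals with alternatives under which the learned direction may carry a very strong signal. The two bounds in \eqref{eq:answer} are proved in Sections \ref{sec:general} and \ref{sec:cox}, and Section \ref{sec:discussion} discusses their scope.

\subsection{Related literature}
Tests with convex acceptance regions form a complete class in the present problem \cite{Birnbaum,MT}. Building on this theory, Fithian, Sun and Taylor \cite[Theorem 9]{FST} showed that data splitting is typically inadmissible for selective inference in exponential families. The idea of regarding a split test as a randomized function of the sufficient statistic appears there, and it is the starting point of Section \ref{sec:random}. The comparison with Bayes tests is the approach of \cite{Jacobovic}. Goeman and Solari \cite{GS} proved inadmissibility results for data splitting in multiple testing. These results do not give a saving in sample size which is uniform over learners.

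Quantitative comparisons are available for particular learners. Cox \cite{Cox} studied his rule numerically, and DiCiccio \cite{DiCiccio} approximated the power of Moran's test for large $d$. Kim and Ramdas \cite{KR} showed that a studentized version of Moran's test has asymptotic relative efficiency $1/\sqrt2$ in a high-dimensional regime. For projection tests with other learned directions, see \cite{LYL}. The randomness of split tests, and its reduction by aggregating many splits, are studied in \cite{GuoShah,RR}. Measuring a loss by a number of observations is in the spirit of Hodges and Lehmann \cite{HL}. We are not aware of an earlier bound on this loss which holds for all learners and dimensions.

One step below controls the lower tail of a convex function through Ehrhard's inequality \cite{Ehrhard}. It adapts an argument of Paouris and Valettas \cite{PV}, who credit the approach to Kwapie\'n.

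\section{Preliminaries}\label{sec:prelim}
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The bounds
\begin{equation}\label{eq:mills}
\frac{\varphi(x)}{x+1}\leq\Phi(-x)\leq\frac12e^{-x^2/2}\ \ ,\ \ \forall x\geq0
\end{equation}
are used throughout. Recall that $\Phi(-z)=\alpha$ and write $\bar z\equiv z+2$. By \eqref{eq:mills}, the ratio of $\rho(\alpha)$ and $\bar z^{-2}\log\bar z$ lies between two positive absolute constants.

A test is a measurable function $\psi$ with values in $[0,1]$, and $\beta_\psi$ is its power function. The positive and negative parts of $F$ are $F_+,F_-\geq0$, and $\Pi_S$ is the orthogonal projection on a subspace $S$. A \textit{prior} is a finitely supported nonnegative measure $\pi$ on $\mathbb{R}^d$, of any finite total mass. For $s>0$ let
\begin{equation}
L_{\pi,s}(y)\equiv\int\exp\left\{\theta\cdot y-s\|\theta\|^2/2\right\}\rd\pi(\theta)\,.
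\end{equation}
This is a convex function of $y$.

Most of the work is done in the following \textit{block model}. Fix an integer $N\geq3$ and a Borel map $u$ from $\mathbb{R}^d$ to its unit sphere. Under $P_\theta$, let
\begin{equation}
D,D'\sim\mathcal{N}(\theta,I_d)\ \ ,\ \ T\sim\mathcal{N}\left((N-1)\theta,(N-1)I_d\right)
\end{equation}
be independent. The first sub-sample is represented by $D$ and the second by $X\equiv D'+T$. The sum $Y\equiv D+X$ is sufficient. Define
\begin{equation}
U\equiv u(D)\ \ ,\ \ Z\equiv\frac{U\cdot X}{\sqrt N}\ \ ,\ \ V\equiv\sqrt N\,U\cdot\theta\,,
\end{equation}
and similarly $U'\equiv u(D')$ and $V'\equiv\sqrt N\,U'\cdot\theta$. Given $D$, the statistic $Z$ has the distribution $\mathcal{N}(V,1)$. Until the end of Section \ref{sec:general}, all constants are positive and depend only on $N$. The values of $c$ and $C$ may change from line to line.

The next lemma produces bounds on power functions which are exact at the null.

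\begin{lemma}\label{lem:majorant}
Let $b\geq1$, $M>0$ and $f:\mathbb{R}\to\mathbb{R}$. Assume that $f$ is twice continuously differentiable on $[-1,1]$ with $|f|,|f'|,|f''|\leq M$ there, that $f\leq M$ on $[-b,b]$, and that $f\leq0$ outside $[-b,b]$. Then there is a step function $p$ on $[1,4]$ such that $|p|\leq CMe^{2b}$ and
\begin{equation}
f(t)\leq\int_1^4p(r)e^{-tr}\rd r\ \ ,\ \ \forall t\in\mathbb{R}\,,
\end{equation}
with equality at $t=0$.
\end{lemma}

\begin{proof}
Let $J(t)\equiv\int_1^2e^{-tr}\rd r$ and define $G$ on $(0,\infty)$ by $G(e^{-t})=f(t)/J(t)$. Then $G\leq Me^{2b}$ everywhere, and $|G|,|G'|,|G''|\leq CM$ on $[1/e,e]$. For a large absolute constant $C'$, the polynomial
\begin{equation*}
Q(x)\equiv G(1)+G'(1)(x-1)+C'Me^{2b}(x-1)^2
\end{equation*}
majorizes $G$. On $[1/e,e]$ this follows from Taylor's theorem. Elsewhere $|x-1|\geq1/2$, so that $Q\geq Me^{2b}$. For $j=0,1,2$, let $p$ be equal on $[j+1,j+2)$ to the coefficient of $x^j$ in $Q$. Then $\int_1^4p(r)e^{-tr}\rd r=J(t)Q(e^{-t})$.
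\end{proof}

\section{Redundant observations and Bayes risks}\label{sec:bayes}
\begin{definition}
Let $\psi_0$ be a test of size $\alpha$ based on $X_1,\ldots,X_n$. Its number of redundant observations, $r(\psi_0)$, is the largest $r\in\{0,\ldots,n\}$ for which some test $\psi$ based on $X_1,\ldots,X_{n-r}$ satisfies
\begin{equation}
\beta_\psi(0)\leq\alpha\ \ \text{and}\ \ \beta_\psi(\theta)\geq\beta_{\psi_0}(\theta)\ ,\ \forall\theta\neq0\,.
\end{equation}
\end{definition}

It is convenient to allow non-integer sample sizes. Let $(B_t)_{t\geq0}$ be a $d$-dimensional Brownian motion with drift $\theta$ and realize the data as $X_i=B_i-B_{i-1}$. Then $B_s$ plays the role of the sum of $s$ observations. For every prior $\pi$, the Neyman--Pearson lemma gives
\begin{equation}\label{eq:NP}
\min_\psi\Big\{\beta_\psi(0)+\int(1-\beta_\psi)\rd\pi\Big\}=E_0\min\{1,L_{\pi,s}(B_s)\}\,,
\end{equation}
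where the minimum is over the tests based on $B_s$. The following is a standard consequence of separation.

\begin{lemma}\label{lem:minimax}
Let $\psi_0$ be a test of size $\alpha$ and let $s>0$. Assume that for every prior $\pi$,
\begin{equation}\label{eq:dual}
\alpha+\int(1-\beta_{\psi_0})\rd\pi\geq E_0\min\{1,L_{\pi,s}(B_s)\}\,.
\end{equation}
Then there is a test $\psi$ based on $B_s$ such that $\beta_\psi(0)=\alpha$ and $\beta_\psi\geq\beta_{\psi_0}$ on $\mathbb{R}^d$.
\end{lemma}

\begin{proof}
The tests based on $B_s$ form a convex weak$^*$ compact subset of $L^\infty(\mathbb{R}^d)$, on which each map $\psi\mapsto\beta_\psi(\theta)$ is continuous. Hence it suffices to satisfy $\beta_\psi(0)\leq\alpha$ together with the power constraints at finitely many points $\theta_1,\ldots,\theta_j$. The vectors
\begin{equation*}
\left(\beta_\psi(0),1-\beta_\psi(\theta_1),\ldots,1-\beta_\psi(\theta_j)\right)
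\end{equation*}
form a compact convex set. Suppose that none of them is coordinatewise at most the corresponding vector of $\psi_0$. Then there is a linear functional with nonnegative coefficients whose minimum over this set exceeds its value at the vector of $\psi_0$. After a small perturbation and a rescaling, its first coefficient is one. The other coefficients define a prior which, by \eqref{eq:NP}, violates \eqref{eq:dual}.
\end{proof}

\section{Randomness of a single split}\label{sec:random}
This section concerns the block model under $H$. Let
\begin{equation}
g_x\equiv g_x(Y)\equiv P_0(Z>x\,|\,Y)\,.
\end{equation}
This is the probability of exceeding $x$ when the same data are split afresh. The first part of the next lemma says that the decision is never close to a function of $Y$. The second says that at small levels, a false rejection is rarely reproduced by another split.

\begin{lemma}\label{lem:random}
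For every $d$ and $u$:
\begin{enumerate}
\item $E_0\,g_x(1-g_x)\geq c\,\varphi(x)^4$ for every $x\in\mathbb{R}$.
\item $P_0\left(g_x\geq2x^{-1/4}\right)\leq C\varphi(x)e^{-c\sqrt x}$ for every $x\geq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first assertion, let $f\equiv\one\{Z>x\}$ and $\delta\equiv\|f-g_x\|_2$, so that $\delta^2=E_0\,g_x(1-g_x)$. With $\tau\equiv1/(N+1)$,
\begin{equation*}
\frac{Y}{\sqrt{N+1}}=\sqrt\tau\,D+\sqrt{1-\tau}\,\frac{X}{\sqrt N}\,.
\end{equation*}
Let $w_j$ be the squared norm of the Hermite component of degree $j$ of $g_x$, as a function of this standard Gaussian vector. Thus $\sum_jw_j\leq1$. Let $\mathcal{Q}_i$ be the projection on functions of $(D,X)$ which have Hermite degree exactly $i$ in $X/\sqrt N$. By the addition formula for Hermite polynomials,
\begin{equation*}
\|\mathcal{Q}_ig_x\|_2^2=\sum_{j\geq i}\binom ji\tau^{j-i}(1-\tau)^iw_j\,.
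\end{equation*}
On the other hand, $\mathcal{Q}_0f$ is the constant $E_0g_x$ and $\mathcal{Q}_1f=\varphi(x)Z$. The first identity gives $\sum_{j\geq1}\tau^jw_j\leq\delta^2$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\|\mathcal{Q}_1g_x\|_2^2\leq\Big(\sum_{j\geq1}\tau^jw_j\Big)^{1/2}\Big(\sum_{j\geq1}j^2\tau^{j-2}w_j\Big)^{1/2}\leq C\delta\,.
\end{equation*}
The second identity now gives $\varphi(x)\leq\delta+\sqrt{C\delta}$. Since $\delta\leq1$, the assertion follows.

For the second assertion, let $G,G_0,G_1,G_2,G_3$ be independent standard Gaussian vectors in $\mathbb{R}^d$ and put
\begin{align*}
D_i&\equiv\sqrt\tau\,G_0+\sqrt{1-\tau}\,G_i\ \ ,\ \ i=1,2,3\,,\\
Y&\equiv\sqrt\tau\,G_0+\sqrt{1-\tau}\left(G_1+G_2+G_3+\sqrt{N-1}\,G\right).
\end{align*}
A covariance calculation shows that each $(D_i,Y)$ has the null distribution of $(D,Y)$, and that $D_1,D_2,D_3$ are conditionally independent given $Y$. With $U_i\equiv u(D_i)$ and $\{i,j,l\}=\{1,2,3\}$, the corresponding statistics are
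\begin{equation*}
Z_i=\sqrt\tau\,U_i\cdot\left(G_j+G_l+\sqrt{N-1}\,G\right).
\end{equation*}
Let $A$ be either $(U_i-U_j)\cdot G_l$ or $(U_i-U_j)\cdot G$. Given $(G_0,G_i,G_j)$, the variable $x(Z_i+Z_j)/2\pm xA/3$ is Gaussian. Since $U_i+U_j$ is orthogonal to $U_i-U_j$, its conditional variance is
\begin{equation*}
\frac{x^2(1-\tau)}{4}\|U_i+U_j\|^2+\frac{x^2}{9}\|U_i-U_j\|^2\leq x^2(1-\tau)\,.
\end{equation*}
Its conditional mean is $x\sqrt\tau\,(U_i\cdot G_j+U_j\cdot G_i)/2$. Both inner products here are standard normal. Thus, by the Cauchy--Schwarz inequality, the exponential of this mean has expectation at most $e^{\tau x^2/2}$. Altogether,
\begin{equation*}
E\exp\left\{x(Z_i+Z_j)/2\pm xA/3\right\}\leq e^{x^2/2}\,,
\end{equation*}
and Markov's inequality yields
\begin{equation}\label{eq:pair}
P\left(Z_i>x,\ Z_j>x,\ |A|>y\right)\leq2e^{-x^2/2-xy/3}\ \ ,\ \ \forall y>0\,.
\end{equation}

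Now let $W\equiv U_3\cdot(G_1-G_2)$ and consider the event
\begin{equation*}
\Omega\equiv\left\{Z_1>x,\ Z_2>x,\ Z_3>x,\ |W|>x^{-1/2}\right\}.
\end{equation*}
Direct expansion shows that
\begin{align*}
W={}&\tau^{-1/2}(Z_2-Z_1)-(U_2-U_1)\cdot G_3-\sqrt{N-1}\,(U_2-U_1)\cdot G\\
&-(U_2-U_3)\cdot G_1+(U_1-U_3)\cdot G_2\,.
\end{align*}
On $\Omega$, one of these five terms exceeds $x^{-1/2}/5$ in absolute value. If it is the first, then $\max\{Z_1,Z_2\}>x+cx^{-1/2}$. The other four cases are covered by \eqref{eq:pair}. Hence $P(\Omega)\leq Ce^{-x^2/2-c\sqrt x}$.

Finally, $G_1-G_2$ is independent of $(Y,D_3)$. Therefore, given $(Y,D_3)$, the event $\{|W|\leq x^{-1/2}\}$ has probability at most $x^{-1/2}$, while $\{Z_1>x,Z_2>x\}$ has probability $g_x^2$. It follows that
\begin{equation*}
P(\Omega\,|\,Y)\geq g_x\left(g_x^2-x^{-1/2}\right).
\end{equation*}
The right-hand side is at least $x^{-3/4}$ when $g_x\geq2x^{-1/4}$, which completes the proof.
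\end{proof}

From now on, $h$ is a number such that
\begin{equation}\label{eq:h}
0<h\leq1\ \ ,\ \ e^{zh}\leq\bar z^{1/8}\,.
\end{equation}
For $z\geq2$ define $\mathcal{E}\equiv\{y\,;\,g_{z-h}(y)\geq2(z-h)^{-1/4}\}$. Since $\varphi(z-h)\leq e^{zh}\varphi(z)$, Lemma \ref{lem:random} gives a constant $z_*\geq2$ such that for every $z\geq z_*$ and every $h$ as in \eqref{eq:h},
\begin{equation}\label{eq:exceptional}
P_0(Y\in\mathcal{E})\leq C\varphi(z)e^{-c\sqrt z}\leq\frac\alpha4\ \ ,\ \ \text{and}\ \ e^{zh}g_{z-h}\leq\frac1{16}\ \text{outside}\ \mathcal{E}\,.
\end{equation}
For an integrable function $F=F(Y)$, define
\begin{equation}\label{eq:regret}
R\equiv E_0\left[F_+\one\{Z\leq z-h\}\right]+E_0\left[F_-\one\{Z>z\}\right].
\end{equation}
When $F=L_{\pi,N+1}-1$, the Bayes test rejects on $\{F>0\}$. In that case $R$ is a lower bound on the excess Bayes risk of $\one\{Z>z\}$. The next lemma shows that this excess controls the whole lower tail of $F$.

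\begin{lemma}\label{lem:convex}
There are constants $h_0$ and $C_0$ with the following property. If $h\leq h_0$ satisfies \eqref{eq:h} and $F:\mathbb{R}^d\to\mathbb{R}$ is convex and integrable, then $\Delta\equiv C_0\bar z^3R/\alpha$ satisfies
\begin{equation}
\left(E_0F_-^2\right)^{1/2}\leq2\Delta\ \ ,\ \ E_0(F_--\Delta)_+\leq\Delta e^{-2\bar z^2}\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde Z$ be a conditionally independent copy of $Z$ given $Y$, and let $A\equiv\{Z>z,\ \tilde Z\leq z-h\}$. If $z\geq z_*$, then \eqref{eq:exceptional} gives $P_0(A)\geq\alpha-\alpha/16-\alpha/4$. If $z<z_*$, then the first part of Lemma \ref{lem:random} gives $P_0(A)\geq c\varphi(z_*)^4-h$. Thus, for $h_0$ small enough, $P_0(A)\geq2p$ with $p\equiv c\alpha$ in both cases.

Put $\delta\equiv R/p$. (If $R=0$, take any $\delta>0$ and let $\delta\downarrow0$ at the end.) Since $E_0\left[|F|\one_A\right]\leq R$, Markov's inequality gives $P_0(|F|\leq\delta)\geq p$. In addition, by \eqref{eq:mills} and \eqref{eq:h},
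\begin{equation*}
y\equiv P_0(F>\delta)\leq\Phi(h-z)+p\leq\alpha+he^{zh}\varphi(z)+p\leq C\alpha\bar z\,.
\end{equation*}
If $P_0(F\leq-2\delta)=0$, there is nothing to prove. Otherwise $F$ is not constant, and hence $y>0$ by convexity.

Ehrhard's inequality \cite{Ehrhard} states that for a Gaussian measure $\gamma$, nonempty convex sets $A_0,A_1$ and $t\in(0,1)$,
\begin{equation*}
\Phi^{-1}\left(\gamma\left((1-t)A_0+tA_1\right)\right)\geq(1-t)\Phi^{-1}(\gamma(A_0))+t\,\Phi^{-1}(\gamma(A_1))\,.
\end{equation*}
Applied to sublevel sets, it shows that $\Psi(x)\equiv\Phi^{-1}(P_0(F\leq x))$ is concave. Since $P_0(F>-2\delta)\geq y+p\geq c\alpha$, we have $\Psi(-2\delta)\leq C\bar z$. Moreover, $\varphi(\Phi^{-1}(x))\leq Cx\sqrt{\log(e/x)}$ on $(0,1)$, and this bound increases with $x$. Therefore
\begin{equation*}
\Psi(\delta)-\Psi(-2\delta)\geq\int_y^{y+p}\frac{\rd x}{\varphi(\Phi^{-1}(x))}\geq\frac{cp}{(y+p)\bar z}\geq\frac{c}{\bar z^2}\,.
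\end{equation*}
By concavity, $\Psi(\delta-3t\delta)\leq C\bar z-c(t-1)\bar z^{-2}$ for every $t\geq1$. Consequently, for $C_0$ large enough,
\begin{equation*}
P_0(F_->x\Delta)\leq\Phi(-2x\bar z)\ \ ,\ \ \forall x\geq1\,.
\end{equation*}
Both assertions follow by integration.
\end{proof}

\section{Directions with a strong signal}\label{sec:aligned}
When $V$ is large, a slight shortening of the second sub-sample multiplies the probability of a type II error by a large factor. This case therefore needs a separate treatment. Define
\begin{equation}
q(\theta)\equiv E_\theta e^{-V^2/2}\,.
\end{equation}
The first lemma handles all alternatives with small $q(\theta)$ by a single test of very small size.

\begin{lemma}\label{lem:tail}
There are constants $\epsilon_0$ and $C_1$ such that for every $\eta\in(0,1/2]$, some test $\chi$ based on $Y$ satisfies $\beta_\chi(0)\leq\eta$ and
\begin{equation}
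1-\beta_\chi(\theta)\leq E_\theta\Phi\left(z-(1+\epsilon)V\right)
\end{equation}
whenever $q(\theta)\leq\eta^{C_1}$ and $0\leq\epsilon\leq\epsilon_0$.
\end{lemma}

\begin{proof}
By sufficiency, the test may use $(D,D',T)$ and auxiliary randomness. Let $\kappa\in(0,1/4)$ be a constant to be chosen, and fix $x\geq1$. If $G\sim\mathcal{N}(j\theta,jI_d)$ with $j\geq1$ and $S$ is a fixed subspace, then
\begin{equation}\label{eq:ball}
P\left(\|\Pi_SG\|\leq\kappa x\right)\leq\exp\left\{-\frac{(1-\kappa)j\|\Pi_S\theta\|^2}{2}+\frac{\kappa x^2}{2}\right\}.
\end{equation}
To see this, project on the direction of $\Pi_S\theta$ and use $(a-b)_+^2\geq(1-\kappa)a^2-b^2/\kappa$ for $a,b\geq0$.

Put $J\equiv\lceil e^{\kappa^2x^2/(8N)}\rceil$ and $y\equiv x/(4\sqrt N)$. Simulate independent standard Gaussian vectors $G_1,\ldots,G_J$ and let $\mathcal{W}\equiv\{\pm u(G_j)\,;\,j\leq J\}$. For $w\in\mathcal{W}$ write $S(w)\equiv{\rm span}\{U,w,u(D+yw)\}$, and let $S\equiv{\rm span}\{U,U'\}$. The test $\chi_x$ accepts iff the following conditions hold, both as they are written and with the roles of $D$ and $D'$ interchanged:
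\begin{description}
\item[(a)] $|U\cdot D'|\leq\kappa x$ and $\|\Pi_ST\|\leq\kappa x$.
\item[(b)] $\max_{w\in\mathcal{W}}U\cdot w\geq|U\cdot U'|$.
\item[(c)] $|w\cdot D|\leq\kappa x$ and $\|\Pi_{S(w)}(D'+T)\|\leq\kappa x$ for every $w\in\mathcal{W}$.
\end{description}
Under $H$, condition \textbf{(b)} fails with probability at most $1/(J+1)$, by exchangeability. Each of the other $O(J)$ requirements concerns the projection of a centered Gaussian vector on an independent subspace of dimension at most three. It fails with probability at most $Ce^{-\kappa^2x^2/(4N)}$. Hence
\begin{equation}\label{eq:size}
\beta_{\chi_x}(0)\leq Ce^{-\kappa^2x^2/(8N)}\,.
\end{equation}

Now assume that $q(\theta)\leq e^{-x^2/2}$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
E_\theta e^{-(1-\kappa)V^2/2}\leq e^{-(1-\kappa)x^2/2}\,.
\end{equation}
By Markov's inequality and independence, $|V|$ and $|V'|$ are both at most $x/2$ with probability at most $e^{-3x^2/4}$. By symmetry, it remains to bound the probability that $\chi_x$ accepts and $|V|>x/2$. There are two cases.

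\textit{Case 1: $|U\cdot U'|\leq1-1/128$.} Since $V^2+V'^2\leq(1+|U\cdot U'|)N\|\Pi_S\theta\|^2$,
\begin{equation*}
N\|\Pi_S\theta\|^2\geq\frac{V^2+V'^2}{2}+\frac{x^2}{2048}\,.
\end{equation*}
Apply \eqref{eq:ball} to $T$ and then the arithmetic--geometric mean inequality. Given $(D,D')$, the probability that $\|\Pi_ST\|\leq\kappa x$ is at most
\begin{equation*}
e^{-c'x^2+\kappa x^2/2}\cdot\frac12\left[e^{-(1-\kappa)\frac{N-1}{2N}V^2}+e^{-(1-\kappa)\frac{N-1}{2N}V'^2}\right],
\end{equation*}
where $c'>0$ is absolute. In the first summand keep only the condition $|U\cdot D'|\leq\kappa x$, and integrate out $D'$ by \eqref{eq:ball}. This contributes the factor $e^{-(1-\kappa)V^2/(2N)+\kappa x^2/2}$. The second summand is treated in the same way, with the condition $|U'\cdot D|\leq\kappa x$. By \eqref{eq:jensen}, Case 1 has probability at most $e^{-x^2/2-c'x^2+2\kappa x^2}$.

\textit{Case 2: $|U\cdot U'|>1-1/128$.} By \textbf{(b)}, some $w\in\mathcal{W}$ satisfies $\|w-{\rm sign}(V)U\|\leq1/8$. Condition on $\mathcal{W}$ and consider each of its at most $2J$ elements $w$ separately. If $\sqrt N\|\Pi_{S(w)}\theta\|\geq2x$, then \eqref{eq:ball} shows that \textbf{(c)} has conditional probability at most $e^{-x^2}$ given $D$. Otherwise,
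\begin{equation*}
\sqrt N\,w\cdot\theta\geq|V|-2x/8\geq x/4\,,
\end{equation*}
so this possibility arises only for those $w$ which satisfy $w\cdot\theta\geq y$. For such $w$, and for $\xi$ with $|w\cdot\xi|\leq\kappa x$, the ratio of the $\mathcal{N}(\theta,I_d)$ densities at $\xi$ and at $\xi+yw$ is
\begin{equation*}
e^{y\,w\cdot(\xi-\theta)+y^2/2}\leq e^{\kappa xy-y^2/2}\,.
\end{equation*}
Integrate out $D'+T$ by \eqref{eq:ball}, using $\|\Pi_{S(w)}\theta\|\geq|u(D+yw)\cdot\theta|$, and then change the variable from $D$ to $D+yw$. The probability that \textbf{(c)} holds for this $w$ is thus at most
\begin{equation*}
e^{\kappa x^2/2+\kappa xy-y^2/2}\,E_\theta e^{-(1-\kappa)V^2/2}\leq e^{-x^2/2-x^2/(32N)+2\kappa x^2}\,.
\end{equation*}

Since $2J\leq4e^{\kappa x^2}$, a small enough $\kappa$ gives a constant $c_1$ such that
\begin{equation}\label{eq:tailpower}
q(\theta)\leq e^{-x^2/2}\ \ \Longrightarrow\ \ 1-\beta_{\chi_x}(\theta)\leq Ce^{-(1+3c_1)x^2/2}\,.
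\end{equation}
Let $\chi$ reject when $\chi_x$ rejects for some integer $x\geq x_0$, where $x_0\equiv\lceil C'\sqrt{\log(1/\eta)}\,\rceil$ and $C'$ is a large constant. By \eqref{eq:size}, its size is at most $\eta$. Choose $C_1$ so that $\eta^{C_1}\leq e^{-x_0^2/2}$ for all $\eta\leq1/2$. If $q(\theta)\leq\eta^{C_1}$, apply \eqref{eq:tailpower} with the largest integer $x$ for which $q(\theta)\leq e^{-x^2/2}$. For $C'$ large, this gives $1-\beta_\chi(\theta)\leq q(\theta)^{1+2c_1}$.

Finally, choose $\epsilon_0$ with $(1+\epsilon_0)^2\leq1+c_1/2$. Since $z\geq0$, \eqref{eq:mills} and Jensen's inequality give
\begin{equation*}
E_\theta\Phi\left(z-(1+\epsilon)V\right)\geq c\,E_\theta e^{-(1+c_1)V^2/2}\geq c\,q(\theta)^{1+c_1}\,.
\end{equation*}
This is at least $q(\theta)^{1+2c_1}$ when $C'$ is large enough.
\end{proof}

Under the remaining alternatives, $|V|$ may still be large with some probability. The second lemma bounds the total weight of this event.

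\begin{lemma}\label{lem:mass}
Let $q_0\in(0,1)$, let $\pi$ be a prior which is supported on $\{q\geq q_0\}$, and put $F\equiv L_{\pi,N+1}(Y)-1$. Then
\begin{equation}
\int P_\theta(|V|>1)\rd\pi(\theta)\leq e^{C\bar z^2}q_0^{-C}\Big(E_0\left[F_+\one\{Z\leq z-1\}\right]+E_0F_-\Big)\,.
\end{equation}
\end{lemma}

\begin{proof}
With $S\equiv{\rm span}\{U,U'\}$, define
\begin{equation*}
Q\equiv2^{(\dim S)/2}\exp\left\{-\frac{\|\Pi_ST\|^2}{2(N-1)}\right\}\in[0,2]\,.
\end{equation*}
Then $E_0Q=1$ and
\begin{equation*}
E_\theta[Q\,|\,D,D']=e^{-(N-1)\|\Pi_S\theta\|^2/4}\leq e^{-(V^2+V'^2)/12}\,.
\end{equation*}
Let $w\equiv E_\theta e^{-V^2/12}$. On the support of $\pi$ we have $q_0\leq w\leq1$, and hence $E_\theta Q\leq w^2\leq(1+q_0)w-q_0$. Thus $G(t)\equiv(1+q_0/2)e^{-t^2/12}-q_0/2$ satisfies
\begin{equation}\label{eq:GQ}
E_\theta G(V)-E_\theta Q\geq\frac{q_0}{2}(1-w)\geq c\,q_0P_\theta(|V|>1)\,.
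\end{equation}
Observe that $G(0)=1$ and that $G(t)\leq0$ for $|t|\geq b\equiv\sqrt{12\log(3/q_0)}$. Apply Lemma \ref{lem:majorant} to $t\mapsto G(t)e^{t^2/2-zt}$. With the resulting step function $p$, define $f(\zeta)\equiv p(z-\zeta)/\varphi(\zeta)$ on $[z-4,z-1]$ and $f\equiv0$ elsewhere. Then
\begin{equation*}
|f|\leq e^{C\bar z^2}q_0^{-C}\ \ ,\ \ E_0f(Z)=1\ \ ,\ \ E_\theta\left[f(Z)\,|\,D\right]\geq G(V)\,.
\end{equation*}
Integrating \eqref{eq:GQ} with respect to $\pi$ therefore gives
\begin{align*}
c\,q_0\int P_\theta(|V|>1)\rd\pi(\theta)&\leq E_0\left[(1+F)(f(Z)-Q)\right]=E_0\left[F\,(f(Z)-Q)\right]\\
&\leq\|f\|_\infty E_0\left[|F|\one\{Z\leq z-1\}\right]+2E_0F_-\,,
\end{align*}
and the result follows.
\end{proof}

\section{The case of a general learner}\label{sec:general}
In the block model, a split test whose second sub-sample is longer by a factor of $(1+\epsilon)^2$ accepts with probability $E_\theta\Phi(z-(1+\epsilon)V)$. The next theorem says that even with these additional data, its Bayes risk is no better than the optimum based on $Y$.

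\begin{theorem}\label{thm:bayes}
There is a constant $c_*$, depending only on $N$, such that $\epsilon\equiv c_*\bar z^{-2}\log\bar z$ is at most $1/2$ and for every $\alpha\in(0,1/2]$, $d$, $u$ and prior $\pi$,
\begin{equation}
\mathcal{S}(\pi)\equiv\alpha+\int E_\theta\Phi\left(z-(1+\epsilon)V\right)\rd\pi(\theta)-E_0\min\{1,L_{\pi,N+1}(Y)\}\geq0\,.
\end{equation}
\end{theorem}

\begin{proof}
The parameters are
\begin{equation}\label{eq:parameters}
h\equiv\frac{c_2\log\bar z}{\bar z}\ ,\quad\eta\equiv e^{-C_2\bar z^2}\ ,\quad q_0\equiv\eta^{C_1}\ ,\quad v\equiv C_3\bar z\ ,\quad\epsilon\equiv\frac{h}{3v}\,.
\end{equation}
A small constant $c_2$ and large constants $C_2\geq1$ and $C_3\geq8$ will be chosen in this order. They are required from the outset to ensure \eqref{eq:h}, $h\leq h_0$ and $\epsilon\leq\min\{\epsilon_0,1/2\}$. The constants $c$ and $C$ below do not depend on them.

Write $\pi=\pi_1+\pi_2$, where $\pi_2$ is the restriction of $\pi$ to $\{q\leq q_0\}$. Let $F\equiv L_{\pi_1,N+1}(Y)-1$, and let $R$ and $\Delta$ be as in \eqref{eq:regret} and Lemma \ref{lem:convex}.

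\medskip\noindent\textit{Step 1: Removing $\pi_2$.}
Let $\chi$ be the test from Lemma \ref{lem:tail}. Substituting the test $\max\{\chi,\one\{F>0\}\}$ into \eqref{eq:NP} gives
\begin{equation*}
E_0\min\{1,L_{\pi,N+1}(Y)\}\leq E_0\min\{1,1+F\}+E_0[\chi F_-]+\int(1-\beta_\chi)\rd\pi_2\,.
\end{equation*}
By Lemmas \ref{lem:convex} and \ref{lem:tail} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:step1}
\mathcal{S}(\pi)\geq\mathcal{S}(\pi_1)-2\sqrt\eta\,\Delta\,.
\end{equation}

\medskip\noindent\textit{Step 2: Reduction to lines.}
Let $X^\perp\equiv X-(U\cdot X)U$ and $\omega\equiv(D,X^\perp)$. Under $H$, the statistic $Z$ is standard normal and independent of $\omega$. Moreover, $Y=Y_\omega(Z)$, where $Y_\omega(\zeta)\equiv D+X^\perp+\sqrt N\zeta U$. For a fixed $\omega$, write $F(\zeta)$ for the value of $F$ at $Y_\omega(\zeta)$. Then
\begin{equation}\label{eq:line}
1+F(\zeta)=\int e^{t\zeta-t^2/2}\rd\mu_\omega(t)\,.
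\end{equation}
Here $\mu_\omega$ is obtained by weighting $\pi_1$ with the likelihood ratio of $\omega$ and taking the image under $\theta\mapsto\sqrt N\,U\cdot\theta$. In particular,
\begin{equation*}
E_0\int f\rd\mu_\omega=\int E_\theta f(V)\rd\pi_1(\theta)
\end{equation*}
for every bounded Borel function $f$. Hence $\mathcal{S}(\pi_1)=E_0\mathcal{S}_\omega$ and $R=E_0R_\omega$, where
\begin{align*}
\mathcal{S}_\omega&\equiv\int\Phi\left(z-(1+\epsilon)t\right)\rd\mu_\omega(t)-\Phi(z)+\int_{\mathbb{R}}F_-\varphi\,\rd\zeta\,,\\
R_\omega&\equiv\int_{-\infty}^{z-h}F_+\varphi\,\rd\zeta+\int_z^\infty F_-\varphi\,\rd\zeta\,.
\end{align*}
Also put $e_\omega\equiv e^{-v^2/8}\mu_\omega(\{|t|>v\})$. The next two steps give two lower bounds on $\mathcal{S}_\omega$.

\medskip\noindent\textit{Step 3: A bound for every line.}
Define
\begin{equation*}
f(t)\equiv-\int_{\epsilon t}^he^{(z-t)r-r^2/2}\rd r\ \ \text{for}\ t\leq v\ \ ,\ \ f(t)\equiv0\ \ \text{for}\ t>v\,.
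\end{equation*}
Then $f\leq0$, and for $t\leq v$,
\begin{equation*}
\Phi\left(z-(1+\epsilon)t\right)=\Phi(z-h-t)-\varphi(z-t)f(t)\,.
\end{equation*}
Since $\epsilon\bar z\leq h\leq1$, the function $f$ and its first two derivatives are bounded by $Che^{zh}$ on $[-1,1]$. Lemma \ref{lem:majorant} with $b=1$ gives a step function $p$ with $|p|\leq M\equiv Che^{zh}$ such that for all $t$,
\begin{align*}
\Phi\left(z-(1+\epsilon)t\right)\geq{}&\Phi(z-h-t)-\varphi(z)\int_1^4p(r)e^{t(z-r)-t^2/2}\rd r\\
&-e^{-v^2/8}\one\{t>v\}\,,
\end{align*}
with equality at $t=0$. For $t>v$ this uses $\Phi(z-h-t)\leq e^{-v^2/8}$. Integrate with respect to $\mu_\omega$, subtract the equality at $t=0$ and use \eqref{eq:line}. The result is
\begin{align*}
\mathcal{S}_\omega&\geq\int_{-\infty}^{z-h}F\varphi\,\rd\zeta+\int_{\mathbb{R}}F_-\varphi\,\rd\zeta-\varphi(z)\int_1^4p(r)F(z-r)\rd r-e_\omega\\
&\geq R_\omega-M\varphi(z)\int_{z-4}^{z-1}|F|\,\rd\zeta-e_\omega\,.
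\end{align*}
On $[z-4,z-1]$ we have $\varphi(\zeta)\geq e^{z-8}\varphi(z)$. Thus, if $c_2$ is small, then $M\varphi(z)\leq\varphi(\zeta)/2$ on this interval, and the contribution of $F_+$ is at most $R_\omega/2$. Therefore
\begin{equation}\label{eq:everyline}
\mathcal{S}_\omega\geq\frac{R_\omega}{2}-M\varphi(z)\int_{z-4}^{z-1}F_-\rd\zeta-e_\omega\,.
\end{equation}

\medskip\noindent\textit{Step 4: A bound for most lines.}
Let $\Gamma(t)\equiv\Phi(z-t)-\Phi(z-(1+\epsilon)t)$. By \eqref{eq:line},
\begin{equation*}
\mathcal{S}_\omega=\int_{-\infty}^zF_+\varphi\,\rd\zeta+\int_z^\infty F_-\varphi\,\rd\zeta-\int\Gamma\rd\mu_\omega\geq R_\omega-\int\Gamma\rd\mu_\omega\,.
\end{equation*}
If $t\geq-v$, then $z-t-r/2\leq3v$ for every $r$ between $0$ and $\epsilon t$. Hence, for either sign of $t$,
\begin{equation*}
\Gamma(t)=\varphi(z-t)\int_0^{\epsilon t}e^{(z-t-r/2)r}\rd r\leq\varphi(z-t)\int_0^{\epsilon t}e^{3vr}\rd r=\varphi(z-t)\frac{e^{ht}-1}{3v}\,.
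\end{equation*}
If $t<-v$, then $\Gamma(t)\leq0$ and the last expression is at least $-e^{-v^2/8}$. By \eqref{eq:line} and the convexity of $F$, it follows that for every $\zeta\geq z$,
\begin{align}
\int\Gamma\rd\mu_\omega&\leq\frac{\varphi(z)}{3v}\left[F(z+h)-F(z)\right]+e_\omega\nonumber\\
&\leq\frac{\varphi(z)}{3v}\left[F_+(\zeta+h)+F_-(\zeta)\right]+e_\omega\,.\label{eq:slope}
\end{align}
Call $\omega$ \textit{good} if $z\geq z_*$ and the set
\begin{equation*}
I_\omega\equiv\left\{\zeta\in[z,z+1/z]\ ;\ Y_\omega(\zeta+h)\notin\mathcal{E}\right\}
\end{equation*}
has Lebesgue measure at least $1/(2z)$. Otherwise call it \textit{bad}. For $z\geq2$ and $\zeta\in[z,z+1/z]$,
\begin{equation}\label{eq:ratio}
\varphi(z)\leq6\varphi(\zeta)\ \ ,\ \ \varphi(z)\leq9e^{zh}\varphi(\zeta+h)\,.
\end{equation}
Average \eqref{eq:slope} over $I_\omega$ and use $2z/(3v)\leq1/12$. For every good $\omega$, this gives
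\begin{equation}\label{eq:goodline}
\mathcal{S}_\omega\geq\frac{R_\omega}{2}-e^{zh}\int_z^\infty F_+(\zeta)\one\{Y_\omega(\zeta)\notin\mathcal{E}\}\varphi(\zeta)\rd\zeta-e_\omega\,.
\end{equation}
When $z\geq z_*$, \eqref{eq:ratio} shows that $P_0(Y\in\mathcal{E}\,|\,\omega)\geq\varphi(z)e^{-zh}/(18z)$ for every bad $\omega$. Thus \eqref{eq:h} and \eqref{eq:exceptional} imply
\begin{equation}\label{eq:bad}
P_0(\omega\ \text{is bad})\leq Ce^{-c\sqrt z}\,.
\end{equation}
After enlarging $C$, this also holds for $z<z_*$, where every $\omega$ is bad.

\medskip\noindent\textit{Step 5: Summation.}
Use \eqref{eq:goodline} for good $\omega$ and \eqref{eq:everyline} for bad $\omega$, take expectations, and apply \eqref{eq:step1}. This bounds $\mathcal{S}(\pi)$ from below by $R/2$ minus four error terms. It remains to make each of them at most $R/8$.

The error from the good lines is present only if $z\geq z_*$. By \eqref{eq:exceptional}, it is at most
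\begin{equation*}
e^{zh}E_0\left[F_+\one\{Y\notin\mathcal{E}\}\,g_{z-h}\right]\leq\frac18E_0\left[F_+(1-g_{z-h})\right]\leq\frac R8\,.
\end{equation*}

For the bad lines, write $F_-\leq\Delta+(F_--\Delta)_+$. By \eqref{eq:bad} and Lemma \ref{lem:convex}, their error is at most
\begin{align*}
3M\varphi(z)\Delta P_0(\omega\ \text{is bad})+e^8ME_0(F_--\Delta)_+&\leq CM\varphi(z)\Delta e^{-c\sqrt z}\\
&\leq Ch\bar z^5e^{-c\sqrt z}R\leq ChR\,.
\end{align*}
Fix $c_2$ so small that this is at most $R/8$.

Next, $\Delta\leq e^{C\bar z^2}R$. Fix $C_2$ so large that $2\sqrt\eta\,\Delta\leq R/8$.

Finally, Lemmas \ref{lem:convex} and \ref{lem:mass} give
\begin{equation*}
E_0e_\omega\leq e^{-v^2/8}\int P_\theta(|V|>1)\rd\pi_1(\theta)\leq e^{-v^2/8}e^{C\bar z^2}q_0^{-C}(R+2\Delta)\,.
\end{equation*}
Since $q_0=e^{-C_1C_2\bar z^2}$, this is at most $R/8$ when $C_3$ is large enough. Hence $\mathcal{S}(\pi)\geq0$, with $c_*=c_2/(3C_3)$.
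\end{proof}

The main result concerns the original model, in which the learner may use the individual observations and its own randomness.

\begin{theorem}\label{thm:main}
For every integer $N\geq3$ there is $c_N>0$ with the following property. Let $m,k\geq1$ satisfy $k\leq Nm$, let $n=m+k$, $d\geq1$ and $\alpha\in(0,1/2]$, and let $u$ be any learner. Then there is a test $\psi$ of size $\alpha$ which uses only
\begin{equation}
n-\lfloor c_N\,\rho(\alpha)\,k\rfloor
\end{equation}
observations and satisfies
\begin{equation}
\beta_\psi(\theta)>\beta_{\psi_u}(\theta)\ \ ,\ \ \forall\theta\neq0\,.
\end{equation}
\end{theorem}

\begin{proof}
Take $\epsilon$ from Theorem \ref{thm:bayes} and choose $c_N$ so that $c_N\rho(\alpha)\leq\epsilon$ for all $\alpha$. Put
\begin{equation*}
b\equiv\frac{k}{N(1+\epsilon)^2}<m\ \ ,\ \ s\equiv m+Nb\,.
\end{equation*}
Let $\mathcal{A}$ be the $\sigma$-field generated by $(B_t)_{t\leq m-b}$, the Brownian bridge of $B$ on $[m-b,m]$ and the randomness of the learner. The vectors
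\begin{equation*}
D\equiv\frac{B_m-B_{m-b}}{\sqrt b}\ \ ,\ \ Y\equiv\frac{B_s-B_{m-b}}{\sqrt b}
\end{equation*}
are independent of $\mathcal{A}$, and they follow the block model with parameter $\sqrt b\,\theta$. Given $\mathcal{A}$, the learned direction is a Borel function of $D$. Given $\mathcal{A}$ and $D$, the test $\psi_u$ accepts with probability
\begin{equation*}
\Phi\left(z-\sqrt k\,u\cdot\theta\right)=\Phi\left(z-(1+\epsilon)V\right).
\end{equation*}
The likelihood ratio on $\mathcal{A}$ is $\exp\{\theta\cdot B_{m-b}-(m-b)\|\theta\|^2/2\}$. For a prior $\pi$, let $\pi_{\mathcal{A}}$ be obtained by weighting $\pi$ with this ratio and taking the image under $\theta\mapsto\sqrt b\,\theta$. Then $L_{\pi,s}(B_s)=L_{\pi_{\mathcal{A}},N+1}(Y)$. Apply Theorem \ref{thm:bayes} to $\pi_{\mathcal{A}}$, conditionally on $\mathcal{A}$, and take the expectation under $H$. This gives \eqref{eq:dual} for $\psi_0=\psi_u$. By Lemma \ref{lem:minimax}, some test $\psi_1(B_s)$ of size $\alpha$ is everywhere at least as powerful as $\psi_u$.

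Let $n'\equiv n-\lfloor c_N\rho(\alpha)k\rfloor$. Since $0<\epsilon\leq1/2$, we have $(1+\epsilon)^{-2}<1-\epsilon$ and hence $s<n'$. The test
\begin{equation*}
\psi_2(y)\equiv E\left[\psi_1(B_s)\,|\,B_{n'}=y\right]
\end{equation*}
does not depend on $\theta$ and has the same power as $\psi_1$. It is a nondegenerate Gaussian average of $\psi_1$, so it is continuous and takes values in $(0,1)$.

To make the domination strict, let $f_0$ be the null density of $B_{n'}$, and let $a\geq0$ be a nonzero smooth function with compact support and Laplacian $\nabla^2a$. For a small $\delta>0$, the function $\psi\equiv\psi_2+\delta\,(\nabla^2a)/f_0$ is a test based on $B_{n'}=X_1+\cdots+X_{n'}$. Integration by parts gives
\begin{equation*}
\beta_\psi(\theta)-\beta_{\psi_2}(\theta)=\delta\|\theta\|^2\int a(y)e^{\theta\cdot y-n'\|\theta\|^2/2}\rd y\,.
\end{equation*}
This vanishes at $\theta=0$ and is positive elsewhere.
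\end{proof}

\begin{remark}\normalfont
Even when the integer part in Theorem \ref{thm:main} is zero, the theorem shows that $\psi_u$ is inadmissible. For $\alpha\leq1/2$ it thus includes the Gaussian inadmissibility result of \cite{Jacobovic}. It also applies to the split likelihood ratio test of \cite{WRB} with any estimator $\hat\theta$, whose rejection region lies inside that of $\psi_u$ with $u=\hat\theta/\|\hat\theta\|$.
\end{remark}

\section{The case of Cox's learner}\label{sec:cox}
Let $\mathbf{e}_1,\ldots,\mathbf{e}_d$ be the standard basis of $\mathbb{R}^d$. Cox's learner chooses the vector $\mathbf{e}_j$ which maximizes $\mathbf{e}_j\cdot(X_1+\cdots+X_m)$. The next theorem shows that the order $\rho(\alpha)$ in Theorem \ref{thm:main} cannot be improved. The proof uses the standard truncated second moment method (see, \textit{e.g.,} \cite{IS}). The constants in this section are absolute.

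\begin{theorem}\label{thm:cox}
For every $m,k\geq1$ and $\alpha\in(0,1/2]$, there is a dimension $d$ in which Cox's learner satisfies
\begin{equation}
r(\psi_u)\leq C\rho(\alpha)\,n\,.
\end{equation}
\end{theorem}

\begin{proof}
Since $r(\psi_u)\leq n$, it is enough to consider $z$ larger than an absolute constant. Define
\begin{equation*}
a\equiv\sqrt{\frac mn}\ ,\quad b\equiv\sqrt{\frac kn}\ ,\quad x\equiv\frac zb\ ,\quad w\equiv\frac z4\ ,\quad\mu\equiv x-w\ ,\quad d\equiv\big\lceil e^{a^2x^2/2}\big\rceil\,,
\end{equation*}
and consider the alternatives $\theta_j\equiv\mu\mathbf{e}_j/\sqrt n$, $1\leq j\leq d$.

Under $\theta_j$, the standardized sums of the two sub-samples have means $a\mu\mathbf{e}_j$ and $b\mu\mathbf{e}_j$. In the first of them, coordinate $j$ exceeds $ax$ with probability $\Phi(-aw)$. By \eqref{eq:mills}, all the other coordinates are below $ax$ with probability at least $1/2$. In the second, coordinate $j$ exceeds $z=bx$ with probability $\Phi(-bw)$. Hence
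\begin{equation}\label{eq:coxpower}
\beta_{\psi_u}(\theta_j)\geq\frac12\Phi(-aw)\Phi(-bw)\geq cz^{-2}e^{-w^2/2}\,.
\end{equation}

Let $\delta\equiv32z^{-2}\log z\leq1/2$, and let $\psi$ be a level-$\alpha$ test which uses at most $(1-\delta)n$ observations. It can be reproduced from a vector $\xi$ which is standard Gaussian under $H$ and is $\mathcal{N}(\nu\mathbf{e}_j,I_d)$ under $\theta_j$, where $\nu\equiv\sqrt{1-\delta}\,\mu$. Note that $x/2\leq\nu\leq x$. Define
\begin{equation*}
\tilde L\equiv\frac1d\sum_{j=1}^de^{\nu\xi_j-\nu^2/2}\one\{\xi_j\leq x\}\,.
\end{equation*}
Then $E_0\tilde L\leq1$ and
\begin{equation*}
{\rm Var}_0\tilde L\leq\frac{e^{\nu^2}\Phi(x-2\nu)}{d}\leq\frac{e^{x^2/2-(x-\nu)^2}}{d}\leq e^{z^2/2-(x-\nu)^2}\,.
\end{equation*}
Since $\alpha\leq e^{-z^2/2}$, the Cauchy--Schwarz inequality gives
\begin{align*}
\frac1d\sum_{j=1}^d\beta_\psi(\theta_j)&\leq\Phi(\nu-x)+E_0[\psi\tilde L]\\
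&\leq\Phi(\nu-x)+\alpha+\sqrt{\alpha\,{\rm Var}_0\tilde L}\leq\alpha+2e^{-(x-\nu)^2/2}\,.
\end{align*}
Finally, $x-\nu\geq w+\delta\mu/2\geq w+3\delta z/8$, so that $(x-\nu)^2/2\geq w^2/2+3\log z$. The average power of $\psi$ is therefore at most $e^{-z^2/2}+2z^{-3}e^{-w^2/2}$. For large $z$ this is smaller than the bound in \eqref{eq:coxpower}. Thus $r(\psi_u)<\delta n\leq C\rho(\alpha)n$.
\end{proof}

\begin{remark}\label{rem:nonlinear}\normalfont
Theorem \ref{thm:main} fails if the second stage may be any test whose conditional size, given the first sub-sample, is at most $\alpha$. Fix $m,n,\alpha$, let $d\to\infty$, and consider the alternatives $\mu\mathbf{e}_j$ with $\mu^2=2\log d/(n-1/2)$. With $n-1$ observations, the signal is below the detection threshold $\sqrt{2\log d}$ by a constant factor. Hence the total variation distance between the null and the uniform mixture of these alternatives tends to zero \cite{IS}, and every level-$\alpha$ test has average power at most $\alpha+o(1)$.

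On the other hand, the probability of
\begin{equation*}
A\equiv\Big\{\max_j\,\mathbf{e}_j\cdot(X_1+\cdots+X_n)>(n-1/8)\mu\Big\}
\end{equation*}
tends to zero under $H$ and to one under the mixture. Reject when $A$ occurs and $P_0(A\,|\,X_1,\ldots,X_m)\leq\alpha$. The last condition holds with probability tending to one under $H$, and hence also under the mixture, because $m\leq n-1$. This test has conditional size at most $\alpha$ and average power tending to one. So for large $d$, no level-$\alpha$ test which discards even one observation can match it.
\end{remark}

\section{Discussion}\label{sec:discussion}
For a fixed splitting ratio, Theorems \ref{thm:main} and \ref{thm:cox} determine the order of the loss which is inherent in Moran's scheme. At a fixed level, a better learner can move power from one set of alternatives to another, but it cannot bring the efficiency arbitrarily close to one. At very small levels, however, Cox's elementary rule is almost fully efficient in a suitable dimension, and no other learner improves on the order of its loss.

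The results have two practical limitations. First, the constant $c_N$ which comes out of the proof is very small, so the theorem does not give a useful numerical saving at $\alpha=0.05$. Finding the best constant, say for $m=k$, remains open. Second, the dominating test is obtained by separation. By the complete class theorem \cite{Birnbaum,MT}, it can be replaced by a test which accepts when the mean of the retained observations lies in a convex set. The proof does not provide an efficient way to compute this set from the learner.

Remark \ref{rem:nonlinear} shows that the bound depends on the form of the second stage, and not only on its conditional validity. It would be interesting to find how the loss decays when the learner may choose a subspace of growing dimension. Other open questions are the correct order for very unbalanced splits and the extension to non-Gaussian data, for which a substitute for Lemma \ref{lem:convex} would be needed.

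\begin{thebibliography}{99}
\bibitem{Birnbaum} Birnbaum, A. (1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. \textit{Ann. Math. Statist.} 26, 21--36.

\bibitem{Cox} Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. \textit{Biometrika} 62, 441--444.

\bibitem{DiCiccio} DiCiccio, C. J. (2018). \textit{Hypothesis Testing Using Multiple Data Splitting}. PhD thesis, Stanford University.

\bibitem{Ehrhard} Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \textit{Math. Scand.} 53, 281--301.

\bibitem{FST} Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

\bibitem{GS} Goeman, J. J. and Solari, A. (2022). On selecting and conditioning in multiple testing and selective inference. arXiv:2207.13480.

\bibitem{GuoShah} Guo, F. R. and Shah, R. D. (2023). Rank-transformed subsampling: inference for multiple data splitting and exchangeable p-values. arXiv:2301.02739.

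\bibitem{HL} Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. \textit{Ann. Math. Statist.} 41, 783--801.

\bibitem{IS} Ingster, Yu. I. and Suslina, I. A. (2003). \textit{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\bibitem{Jacobovic} Jacobovic, R. (2021). Simple sufficient condition for inadmissibility of Moran's single-split test. arXiv:2103.11205. A later version appeared in \textit{Electron. J. Stat.} 16 (2022), 3036--3059.

\bibitem{KR} Kim, I. and Ramdas, A. (2020). Dimension-agnostic inference using cross U-statistics. arXiv:2011.05068.

\bibitem{LYL} Liu, W., Yu, X. and Li, R. (2021). Multiple-splitting projection test for high-dimensional mean vectors. arXiv:2110.15480.

\bibitem{MT} Matthes, T. K. and Truax, D. R. (1967). Tests of composite hypotheses for the multivariate exponential family. \textit{Ann. Math. Statist.} 38, 681--697.

\bibitem{Moran} Moran, P. A. P. (1973). Dividing a sample into two parts: a statistical dilemma. \textit{Sankhy\=a A} 35, 329--333.

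\bibitem{PV} Paouris, G. and Valettas, P. (2016). A Gaussian small deviation inequality for convex functions. arXiv:1611.01723.

\bibitem{RR} Ritzwoller, D. M. and Romano, J. P. (2023). Reproducible aggregation of sample-split statistics. arXiv:2311.14204.

\bibitem{WRB} Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. \textit{Proc. Natl. Acad. Sci. USA} 117, 16880--16890.
\end{thebibliography}
\end{document}
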